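\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage{hyperref}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rext}{r_{\rm ext}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\di}{diag}
\DeclareMathOperator{\cond}{cond}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\title{Port-Hamiltonian forms of descriptor systems:\\ a convex criterion and the role of decoupled states}
\author{Claude}
\date{Autonomous unpublished manuscript}

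\begin{document}
\maketitle

\begin{abstract}
A solution $Q$ of the Kalman-Yakubovich-Popov (KYP) inequality gives a port-Hamiltonian form of a descriptor system if it is invertible. We replace this nonconvex condition by a linear inequality which couples the KYP inequality with its dual. For bounded coefficients on Hilbert spaces, with no assumption on regularity, index or minimality, the coupled inequalities are solvable if and only if the system has a port-Hamiltonian form with invertible $Q$ after a decoupled block without ports is appended. A convex program gives the exact infimum of $\max\{\|Q\|,\|Q^{-1}\|\}$ over all such extensions. For square matrices of order $n$ the block can be removed, with a bound depending only on this infimum and on $n$. The loss can be exponential in $n$, even if the extension admits an almost orthogonal $Q$, and on Hilbert spaces the removal can be impossible.
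\end{abstract}
\textit{Keywords:} port-Hamiltonian systems, descriptor systems, Kalman-Yakubovich-Popov inequality, condition number, dilation\\[1ex]
\textit{MSC 2020:} 34A09, 93C05 (primary), 15A39, 47A20, 93C25 (secondary)

\section{Introduction}
A port-Hamiltonian (pH) form displays how a model stores, exchanges and dissipates energy. Models with constraints or with several time scales are usually given as \emph{descriptor systems}
\begin{align}\label{DAE}
\tfrac{d}{dt}Ex(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\end{align}
in which $E$ is singular or nearly singular. One would like to know whether such a system can be brought into pH form, and how well conditioned the transformation can be.

Throughout, $\cX,\cZ,\cU$ are Hilbert spaces over $\K=\dR$ or $\K=\dC$, and $E,A:\cX\to\cZ$, $B:\cU\to\cZ$, $C:\cX\to\cU$, $D:\cU\to\cU$ are bounded. We write $\Sigma=(E,A,B,C,D)$. If $\cX=\cZ=\K^n$ and $\cU=\K^m$ with the Euclidean norms, then $\Sigma$ is a \emph{matrix system of order $n$}. A system is \emph{regular} if $\lambda E-A$ is invertible for some $\lambda\in\dC$. Regularity is assumed only where this is stated.

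All operators are bounded, invertible means boundedly invertible, and $M\geq0$ includes $M=M^*$. We put $\cond M=\|M\|\|M^{-1}\|$ and write $\oplus$ for orthogonal sums. Complex linear combinations of real operators act on the complexified spaces. The two basic properties are the following.
\begin{itemize}
\item[\rm (pH)] There are an invertible $Q:\cX\to\cZ$ and an operator $\Theta$ on $\cZ\oplus\cU$ with
\[
\begin{bmatrix}A&B\\-C&-D\end{bmatrix}=\Theta\begin{bmatrix}Q&0\\0&I\end{bmatrix},\qquad \Theta+\Theta^*\leq0,\qquad E^*Q\geq0.
\]
\item[\rm (KYP)] There is $Q:\cX\to\cZ$ with $E^*Q\geq0$ and
\begin{align}\label{kyp}
\begin{bmatrix}-A^*Q-Q^*A&C^*-Q^*B\\C-B^*Q&D+D^*\end{bmatrix}\geq0.
\end{align}
\end{itemize}
The Hamiltonian is $\frac12\langle Qx,Ex\rangle$. A congruence with $\di(Q,I)$ shows that the operators $Q$ in (pH) are exactly the invertible solutions of (KYP).

For regular matrix systems, Cherifi, Gernandt and Hinsen \cite{CGH} related these properties to passivity (Pa) and positive realness (PR). They obtained the chain
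\[
\text{(pH)}\ \Longrightarrow\ \text{(KYP)}\ \Longrightarrow\ \text{(Pa)}\ \Longrightarrow\ \text{(PR)}
\]
and showed that the first arrow can be reversed exactly when some solution satisfies $\ker Q\subseteq\ker A\cap\ker C$. Their definition of (pH) also admits singular $Q$; Remark~\ref{rem:singular} reduces that case to the one above.

This note sharpens the equivalence for the first arrow. The other two arrows are not treated. The kernel condition is not convex, and it says nothing about the size of $Q^{-1}$. That size matters, because the pH form with $Q=I$ is reached by multiplying the state equation with $Q^*$. We therefore consider the \emph{distortion}
\[
r(\Sigma):=\inf\{\rho\geq1\mid \text{(pH) holds for some $Q$ with }\|Q\|,\|Q^{-1}\|\leq\rho\},
\]
where $\inf\emptyset=\infty$, and the following system of linear inequalities.
\begin{itemize}
\item[\rm (cKYP)] There are $Q:\cX\to\cZ$ and $P:\cZ\to\cX$ which satisfy \eqref{kyp} and
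\begin{align}\label{ckyp}
\begin{bmatrix}-AP-P^*A^*&P^*C^*-B\\CP-B^*&D+D^*\end{bmatrix}\geq0,\qquad
\begin{bmatrix}EP&E\\E^*&E^*Q\end{bmatrix}\geq0.
\end{align}
\end{itemize}
Neither $Q$ nor $P$ has to be invertible in these \emph{coupled KYP inequalities}. Property (pH) is the special case $P=Q^{-1}$.

An \emph{extension} of $\Sigma$ arises by appending an equation $\frac{d}{dt}E_1w=A_1w$ which is not connected to $x$, $u$ or $y$. Thus it has the form
\[
\tilde\Sigma=\Bigl(\di(E,E_1),\ \di(A,A_1),\ \begin{bmatrix}B\\0\end{bmatrix},\ [C,\,0],\ D\Bigr)
\]
with $E_1,A_1:\cX_1\to\cZ_1$, and it acts between $\cX\oplus\cX_1$ and $\cZ\oplus\cZ_1$. Let $\rext(\Sigma)$ be the infimum of $r(\tilde\Sigma)$ over all extensions. We answer three questions.
\begin{itemize}
\item[\rm (Q1)] When does an extension satisfy (pH), and with what distortion?
\item[\rm (Q2)] When can the appended states be removed?
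\item[\rm (Q3)] Are they ever needed?
\end{itemize}

The answer to (Q1) requires no further assumption. Some extension satisfies (pH) if and only if (cKYP) holds, and
\begin{align}\label{formula}
\rext(\Sigma)^2+\rext(\Sigma)^{-2}=\inf\{\nu(Q,P)\mid (Q,P)\text{ solves (cKYP)}\},
\end{align}
where $\nu$ is the convex function
\[
\nu(Q,P):=\max_{|\zeta|=1}\bigl(\|Q+\zeta P^*\|^2-2\re\zeta\bigr).
\]

For (Q2) we show that (pH) and (cKYP) are equivalent for all matrix systems, regular or not. Moreover, $r(\Sigma)$ is bounded in terms of $\rext(\Sigma)$ and $n$ alone. The bound does not involve the singular values of $E$, the index, or any distance to uncontrollability. For $E=I$ one simply has $r=\rext$.

Nevertheless, the answer to (Q3) is yes. There are lossless matrix systems with one port and $E>0$ for which $\rext$ is as close to $1$ as we please, while $r$ grows exponentially with $n$. For invertible $E$ no faster growth is possible. Combining these systems gives a regular system on a Hilbert space which has a pH extension but is not pH. Figure~\ref{fig} collects the implications.

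\begin{figure}[ht]
\centering
\begin{tikzcd}[column sep=3cm,row sep=1.2cm]
\text{(pH)}\arrow[r,Rightarrow]\arrow[d,Rightarrow]&
\text{(pH) for an extension}\arrow[d,Leftrightarrow,"\text{Prop.~\ref{prop:main}}"]\\
\text{(KYP)}&\text{(cKYP)}\arrow[l,Rightarrow]\arrow[ul,Rightarrow,dashed]
\end{tikzcd}
\caption{The solid implications always hold. The dashed one holds for matrix systems (Proposition~\ref{prop:remove}) and fails on Hilbert spaces (Corollary~\ref{cor:hilbert}).}
\label{fig}
\end{figure}

Section~\ref{sec:known} contains the necessity of (cKYP) and a review of earlier work. Sections~\ref{sec:ext}, \ref{sec:remove} and \ref{sec:needed} answer (Q1), (Q2) and (Q3).

\section{First implications and literature review}\label{sec:known}
Let $\tilde Q:\cX\oplus\cX_1\to\cZ\oplus\cZ_1$ be invertible and write
\begin{align}\label{blocks}
\tilde Q=\begin{bmatrix}Q&Q_{12}\\Q_{21}&Q_{22}\end{bmatrix},\quad
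\tilde Q^{-1}=\begin{bmatrix}P&P_{12}\\P_{21}&P_{22}\end{bmatrix},\quad
\Gamma:=\begin{bmatrix}P&I\\P_{21}&0\end{bmatrix}.
\end{align}
Then $\tilde Q\Gamma=\left[\begin{smallmatrix}I&Q\\0&Q_{21}\end{smallmatrix}\right]$. Hence every extension satisfies
\begin{align}\label{congE}
\Gamma^*\tilde Q^*\di(E,E_1)\Gamma=\begin{bmatrix}EP&E\\Q^*EP+Q_{21}^*E_1P_{21}&Q^*E\end{bmatrix}.
\end{align}
Likewise, multiply the operator \eqref{kyp} of $\tilde\Sigma$ and $\tilde Q$ by $\di(\Gamma,I)$ from the right and by its adjoint from the left. With $Y:=A^*+Q^*AP+Q_{21}^*A_1P_{21}$ the result is
\begin{align}\label{congA}
\begin{bmatrix}
-AP-P^*A^*&-Y^*&P^*C^*-B\\
-Y&-A^*Q-Q^*A&C^*-Q^*B\\
CP-B^*&C-B^*Q&D+D^*
\end{bmatrix}.
\end{align}

\begin{proposition}\label{prop:nec}
Let an extension of $\Sigma$ satisfy \emph{(pH)} with $\|\tilde Q\|,\|\tilde Q^{-1}\|\leq\rho$, where $\rho\geq1$. Then the blocks $Q,P$ in \eqref{blocks} solve \emph{(cKYP)}, and
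\[
\|Q\|,\|P\|\leq\rho,\qquad \nu(Q,P)\leq\rho^2+\rho^{-2}.
\]
\end{proposition}
\begin{proof}
The operators \eqref{congE} and \eqref{congA} are nonnegative. Self-adjointness forces the lower left entry of \eqref{congE} to be $E^*$, which gives the second inequality in \eqref{ckyp}. The other two inequalities follow by deleting the first or the second block row and column of \eqref{congA}.

The bounds on $Q$ and $P$ are clear. For $|\zeta|=1$ the polar decomposition of $\tilde Q$ gives
\[
\|Q+\zeta P^*\|^2\leq\|\tilde Q+\zeta(\tilde Q^{-1})^*\|^2\leq\max_{1/\rho\leq s\leq\rho}|s+\zeta/s|^2=\rho^2+\rho^{-2}+2\re\zeta.\qedhere
\]
\end{proof}

The closest earlier results known to us are the following.
\begin{itemize}
\item[\rm (i)] The kernel criterion is \cite[Proposition 3.3]{CGH}. For invertible solutions the passage from (KYP) to (pH) appears in \cite{GS}.
\item[\rm (ii)] Chu and Mehrmann \cite[Theorem 13]{CM} show that a regular, completely controllable, completely observable and positive real matrix system over $\dR$ is pH if and only if $D+D^*\geq0$. For nonminimal systems with $E=I$, pH forms are treated in \cite{BMX} and passivity in \cite{Hug}.
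\item[\rm (iii)] For minimal systems with $E=I$, the condition number of $Q$ is studied in \cite[Section 5.2]{BMV} on the order interval between the extremal solutions. Descriptor realizations with a large passivity radius are constructed in \cite{BPV}.
\item[\rm (iv)] On Hilbert spaces and for $E=I$, possibly unbounded KYP solutions of minimal systems are obtained in \cite{AKP}, and invertible ones under exact controllability and observability in \cite{BGH}. Both papers treat discrete time. Energy operators for semigroups without ports are studied in \cite{MR}, and conversions between geometric and descriptor pH systems in \cite{FR}.
\item[\rm (v)] The congruence with $\Gamma$ and the second inequality in \eqref{ckyp} are borrowed from output feedback synthesis, see \cite{GA,SGC} and, for descriptor systems, \cite{MKOS}. There the appended block is a controller. Here it has no connection to the system.
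\end{itemize}
The new points are the exact formula \eqref{formula}, the uniform removal of the appended states, and the proof that these states can be indispensable.

\begin{remark}\label{rem:singular}
Let $\Sigma$ be a regular matrix system and $\cN=\ker A\cap\ker C$. Then $\Sigma$ is pH in the wider sense of \cite{CGH} if and only if its compression to the spaces $\cN^\perp$ and $(E\cN)^\perp$ satisfies (pH). These spaces have equal dimension by regularity.

Indeed, let $Q$ solve (KYP) with $\ker Q\subseteq\cN$, put $H=E^*Q$, and let the columns of $V$ span $\cN$. The form \eqref{kyp} vanishes on $\cN\oplus\{0\}$, so $A^*QV=0$ and $B^*QV=0$. Hence
\[
Q'=Q-QV(V^*HV)^\dagger V^*H,
\]
with $\dagger$ the pseudo-inverse, solves (KYP) and satisfies $E^*Q'V=A^*Q'V=0$. Regularity gives $Q'V=0$, and so $\ker Q'=\cN$. Since $Q'^*EV=0$, the operator $Q'$ maps $\cN^\perp$ onto $(E\cN)^\perp$. Conversely, an invertible solution for the compression, extended by zero, solves (KYP) and has kernel $\cN$.
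\end{remark}

\section{When does an extension satisfy (pH)?}\label{sec:ext}
We first show that the estimate for $\nu$ in Proposition~\ref{prop:nec} has a converse. Step~1 below is the shift proof of the operator Fej\'er--Riesz theorem \cite{Ros} in degree one. Dilations with the two singular values $\rho^{\pm1}$, as in Step~2, also occur in the theory of the quantum annulus \cite{MP}.

\begin{lemma}\label{lem:dil}
Let $Q:\cX\to\cZ$, $P:\cZ\to\cX$ and $\rho>1$ satisfy $\nu(Q,P)<\rho^2+\rho^{-2}$. Then there is an invertible $\tilde Q$ as in \eqref{blocks} such that $\|\tilde Q\|,\|\tilde Q^{-1}\|\leq\rho$ and $Q_{21}$, $P_{21}$, $\Gamma$ are invertible.
\end{lemma}
\begin{proof}
Define $T_1,T_2:\cX\to\cZ$ by $Q=\rho T_1+\rho^{-1}T_2$ and $P^*=\rho^{-1}T_1+\rho T_2$. Then
\begin{align}\label{moebius}
Q+\zeta P^*=(\rho+\zeta/\rho)(T_1+\omega T_2),\qquad \omega=\frac{\zeta+\rho^{-2}}{1+\rho^{-2}\zeta},
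\end{align}
and $\zeta\mapsto\omega$ is a bijection of the unit circle. The assumption therefore says that $\max_{|\omega|=1}\|T_1+\omega T_2\|<1$.

\underline{\em Step 1:} We construct a Hilbert space $\cZ_1$ and $S_1,S_2:\cX\to\cZ_1$ such that $S_1+\rho^{-2}S_2$ is invertible and the operators $W_j=\left[\begin{smallmatrix}T_j\\S_j\end{smallmatrix}\right]$ satisfy
\begin{align}\label{FR}
W_1^*W_1+W_2^*W_2=I,\qquad W_1^*W_2=0.
\end{align}
By Parseval's identity,
\[
\|\xi\|_T^2:=\sum_{k\geq0}\bigl(\|\xi_k\|^2-\|T_1\xi_k+T_2\xi_{k-1}\|^2\bigr),\qquad \xi_{-1}:=0,
\]
defines an equivalent Hilbert norm on $\ell^2=\ell^2(\mathbb N_0;\cX)$. The right shift $\sigma$ is an isometry for both norms. Let $\cZ_1$ be the orthogonal complement of $\sigma\ell^2$ for the new inner product, equipped with the new norm.

For $x\in\cX$ the sequence $\hat x=(x,0,0,\ldots)$ is orthogonal to $\sigma^2\ell^2$ in the new inner product. Hence
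\[
\hat x=S_1x+\sigma S_2x\quad\text{with unique } S_1x,S_2x\in\cZ_1.
\]
Computing $\|\hat x\|_T^2$ and $\langle\hat x,\sigma\hat x'\rangle_T$ in two ways gives
\begin{align*}
\|x\|^2-\|T_1x\|^2-\|T_2x\|^2&=\|S_1x\|_T^2+\|S_2x\|_T^2,\\
-\langle T_2x,T_1x'\rangle&=\langle S_2x,S_1x'\rangle_T,
\end{align*}
which is \eqref{FR}.

Put $t=\rho^{-2}$. For either inner product $\sigma^*(\sigma-tI)=I-t\sigma^*$ is invertible, so $\ker\sigma^*$ is a topological complement of $\ran(\sigma-tI)$. Thus both $\{\hat x\mid x\in\cX\}$ and $\cZ_1$ are such complements. Since $\hat x-(S_1+tS_2)x=(\sigma-tI)S_2x$, the operator $S_1+tS_2$ is the projection of the first complement onto the second. It is therefore invertible.

\underline{\em Step 2:} By \eqref{FR}, $V=W_1+W_2:\cX\to\cZ\oplus\cZ_1$ is an isometry. Let $\Pi$ be the orthogonal projector onto $\overline{\ran W_1}$ and put
\[
\Lambda=\rho\Pi+\rho^{-1}(I-\Pi),\qquad \cX_1=(\ran V)^\perp,\qquad \tilde Q(x,w)=\Lambda(Vx+w).
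\]
Then $\|\tilde Q\|,\|\tilde Q^{-1}\|\leq\rho$. The first block column of $\tilde Q$ is $\Lambda V=\rho W_1+\rho^{-1}W_2$. Its entries are $Q$ and the invertible operator $Q_{21}=\rho(S_1+tS_2)$. The first block row of $\tilde Q^{-1}$ is $V^*\Lambda^{-1}=(\rho^{-1}W_1+\rho W_2)^*$, and its first entry is $P$. Finally, $\tilde Q\Gamma=\left[\begin{smallmatrix}I&Q\\0&Q_{21}\end{smallmatrix}\right]$ is invertible, and hence so are $\Gamma$ and $P_{21}$.
\end{proof}

This leads to the first main result.

\begin{proposition}\label{prop:main}
A system $\Sigma$ of the form \eqref{DAE} has an extension which satisfies \emph{(pH)} if and only if \emph{(cKYP)} holds, and $\rext(\Sigma)$ is given by \eqref{formula}. For a matrix system of order $n$, the infimum $\rext(\Sigma)$ does not change if only extensions of order $2n$ are admitted.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:nec} gives the necessity and the inequality ``$\geq$'' in \eqref{formula}. Conversely, let $(Q,P)$ solve (cKYP). Taking $\zeta=-1$ shows $\nu(Q,P)\geq2$. It therefore suffices to construct an extension of distortion at most $\rho$ whenever $\rho>1$ and $\nu(Q,P)<\rho^2+\rho^{-2}$. Let $\tilde Q$ be given by Lemma~\ref{lem:dil}.

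Put $\Delta=D+D^*$. If $\left[\begin{smallmatrix}M&N^*\\N&\Delta\end{smallmatrix}\right]\geq0$, then the Cauchy--Schwarz inequality yields a contraction $K$ with $N=\Delta^{1/2}KM^{1/2}$. Applying this to \eqref{kyp} and to the first inequality in \eqref{ckyp}, we obtain $L_Q$ and $L_P$ with
\begin{align*}
C-B^*Q&=\Delta^{1/2}L_Q,& L_Q^*L_Q&\leq-A^*Q-Q^*A,\\
CP-B^*&=\Delta^{1/2}L_P,& L_P^*L_P&\leq-AP-P^*A^*.
\end{align*}
Define the appended block by
\begin{align*}
E_1&:=(Q_{21}^*)^{-1}(E^*-Q^*EP)P_{21}^{-1},\\
A_1&:=-(Q_{21}^*)^{-1}(A^*+Q^*AP+L_Q^*L_P)P_{21}^{-1}.
\end{align*}
Then \eqref{congE} is the second operator in \eqref{ckyp}. Moreover $-Y=L_Q^*L_P$, so \eqref{congA} is the sum of
\[
[L_P,\,L_Q,\,\Delta^{1/2}]^*[L_P,\,L_Q,\,\Delta^{1/2}]
\]
and a nonnegative block diagonal operator. As $\Gamma$ is invertible, $\tilde Q$ solves (KYP) for the extension. For a matrix system the invertibility of $P_{21}$ and $Q_{21}$ gives $\dim\cX_1=\dim\cZ_1=n$.
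\end{proof}

\begin{remark}
If $\Sigma$ is regular, one can achieve $\ker E_1\cap\ker A_1=\{0\}$ without increasing the distortion. Let $\cN=\{0\}\oplus(\ker E_1\cap\ker A_1)$. By (KYP), the adjoints of $\di(E,E_1)$ and $\di(A,A_1)$ vanish on $\tilde Q\cN$. Regularity then gives $\tilde Q\cN\subseteq\{0\}\oplus\cZ_1$. Compressing to $\cN^\perp$ and $(\tilde Q\cN)^\perp$ yields the desired extension, since the compressions of $\tilde Q$ and $\tilde Q^{-1}$ are inverse to each other and (KYP) is inherited.

For matrices this extension is regular. Indeed, let $\tilde E,\tilde A,\tilde Q$ belong to it and suppose $\tilde E\xi=\tilde A\xi$. Then $\langle\tilde Q\xi,\tilde E\xi\rangle\leq0$, hence $\tilde E\xi=\tilde A\xi=0$ and $\xi=0$.
\end{remark}

\begin{remark}
For matrices, $\rext(\Sigma)$ can be computed by bisection and semidefinite programming. For fixed $\rho>1$ the operators $T_1,T_2$ above are linear in $(Q,P^*)$. Consider, with a further unknown $M=M^*$, the inequality
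\[
\begin{bmatrix}M&0&T_1^*\\0&I-M&T_2^*\\T_1&T_2&I\end{bmatrix}\geq0.
\]
By \eqref{moebius} it implies $\nu(Q,P)\leq\rho^2+\rho^{-2}$. By \eqref{FR} it holds with $M=W_1^*W_1$ if $\nu(Q,P)<\rho^2+\rho^{-2}$.
\end{remark}

\section{When can the appended states be removed?}\label{sec:remove}
If $E=I$, then the second inequality in \eqref{ckyp} gives $Q\geq\|P\|^{-1}I$. Hence $r(\Sigma)=\rext(\Sigma)$ by Proposition~\ref{prop:nec}, also on Hilbert spaces. For singular $E$ both $Q$ and $P$ may be singular, and an invertible solution has to be built from the two. This is the second main result.

\begin{proposition}\label{prop:remove}
Let $\Sigma$ be a matrix system of order $n\geq1$, not necessarily regular.
\begin{itemize}
\item[\rm (a)] The properties \emph{(pH)} and \emph{(cKYP)} are equivalent, and
\[
\rext(\Sigma)\leq r(\Sigma)\leq22^{4n}\bigl(1+\rext(\Sigma)\bigr)^{4n(n+2)}.
\]
\item[\rm (b)] If $E$ is invertible, then $r(\Sigma)\leq\rext(\Sigma)^{2n-1}$. Moreover, $r(\Sigma)\leq r(\tilde\Sigma)^{2k+1}$ for every extension $\tilde\Sigma$ of order $n+k$.
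\end{itemize}
\end{proposition}

For the proof we introduce
\[
\cD(x,z,u):=\re\langle Cx+Du,u\rangle-\re\langle Ax+Bu,z\rangle.
\]
Then \eqref{kyp} means $\cD(x,Qx,u)\geq0$ for all $x,u$, and the first inequality in \eqref{ckyp} means $\cD(Pz,z,u)\geq0$ for all $z,u$. We also use the estimate
\begin{align}\label{log}
\int_0^1\log|at+b|\,dt\geq\log\frac{\max\{|a|,|b|\}}{11},\qquad a,b\in\dC.
\end{align}
To check it we may take $a=1$. If $|b|\geq2$, then $|t+b|\geq|b|/2$. Otherwise the integral is at least $\int_0^1\log|t-\frac12|\,dt=-1-\log2>\log\frac2{11}$.

\begin{proof}
Let $(Q,P)$ come from an extension as in Proposition~\ref{prop:nec}, so that $\|Q\|,\|P\|\leq\rho$. Put $T=PQ$ and $H=E^*Q$.

\underline{\em Step 1:} We locate the spectrum of $T$ modulo $\ker E$ and prove (b). The second inequality in \eqref{ckyp} and $H=Q^*E$ give $\ker H=\ker E$. The matrix $HT=Q^*(EP)Q$ is Hermitian, and evaluating the same inequality at $(Qx,-x)$ shows $HT\geq H$. Therefore $T$ leaves $\ker E$ invariant. On $\K^n/\ker E$ it induces a map which is self-adjoint for the inner product given by $H$ and has its eigenvalues in $[1,\infty)$.

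If $E$ is invertible, this gives $\det T\geq1$. Since $\|T\|\leq\rho^2$, we get $\|T^{-1}\|\leq\rho^{2n-2}$. If the extension has order $n+k$, then $I-T=P_{12}Q_{21}$ has rank at most $k$. So at most $k$ singular values of $T$ exceed $1$, and $\|T^{-1}\|\leq\rho^{2k}$. Now (b) follows from $Q^{-1}=T^{-1}P$.

In general, list the number $1$ and the eigenvalues of the induced map as $s_1^2,\ldots,s_d^2$, with $s_j\geq1$ and $d\leq n+1$. Then
\begin{align}\label{annih}
E\prod_{j=1}^d(I-T/s_j^2)=0.
\end{align}

\underline{\em Step 2:} We choose a rational interpolant of $\lambda^{-1/2}$ whose poles stay away from the spectrum of $T$. Put $\beta=(1+\rho)^{n+2}$. For $\tau\in(0,1)$ split the following polynomials into even and odd parts:
\begin{align*}
h_0(s)&:=\prod_{j=1}^d(1+s/s_j)=e_0(s^2)+s\,o_0(s^2),\\
h(s)&:=(\tau+s)h_0(s)=e(s^2)+s\,o(s^2).
\end{align*}
Thus $e(\lambda)=\tau e_0(\lambda)+\lambda o_0(\lambda)$.

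Let $\lambda=s^2$ with $\re s\geq0$ be an eigenvalue of $T$. Then $|h_0(s)|\geq1$. Since $|s|\leq\rho$ and $h_0$ has nonnegative coefficients, also $|o_0(\lambda)|\leq\beta$. Hence either $|e_0(\lambda)|\geq\frac12$, or $|s\,o_0(\lambda)|\geq\frac12$ and
\[
|\lambda o_0(\lambda)|=\frac{|s\,o_0(\lambda)|^2}{|o_0(\lambda)|}\geq\frac1{4\beta}.
\]
Summing \eqref{log} over the eigenvalues, we find $\tau\in(0,1)$ with
\begin{align}\label{dete}
|\det e(PQ)|=|\det e(QP)|\geq(44\beta)^{-n}.
\end{align}

The function $b(s)=h(-s)/h(s)$ satisfies $|b(s)|<1$ for $\re s>0$, and $b(1)=0$. So $s\,o(s^2)/e(s^2)=(1-b(s))/(1+b(s))$ is odd and positive real, and it equals $1$ at $s=1$. By Foster's theorem \cite{Fos}, an odd positive real rational function with real coefficients is a nonnegative combination of $s$ and of terms $s/(s^2+t)$ with $t\geq0$. As $e(0)=\tau\neq0$, this gives
\begin{align}\label{foster}
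\frac{o(\lambda)}{e(\lambda)}=c_0+\sum_{j\geq1}c_j\frac{1+t_j}{\lambda+t_j},\qquad c_j\geq0,\quad\sum_{j\geq0}c_j=1,
\end{align}
where the numbers $-t_j<0$ are zeros of $e$.

\underline{\em Step 3:} We pass to a pair with a common Hamiltonian. Define
\[
Q':=Q\,o(PQ)\,e(PQ)^{-1},\qquad P':=P\,o(QP)\,e(QP)^{-1}.
\]
If $t>0$ and $T+tI$ is invertible, then $Q_t=(1+t)Q(T+tI)^{-1}$ solves (KYP). Indeed, every point of its graph is a convex combination of two points $(\xi,z)$ and $(Pz,z)$ with $z=Q\xi$, and $\cD$ is affine in its first argument. Furthermore,
\[
(T+tI)^*E^*Q_t(T+tI)=(1+t)(HT+tH)\geq0.
\]
By \eqref{foster}, $Q'$ is a convex combination of $Q$ and the $Q_{t_j}$, so it solves (KYP). Exchanging the roles of $x$ and $z$ shows in the same way that $\cD(P'z,z,u)\geq0$ and $EP'\geq0$.

We have $P'Q'=T\,o(T)^2e(T)^{-2}$ and
\[
e(\lambda)^2-\lambda o(\lambda)^2=(\tau^2-\lambda)\prod_{j=1}^d(1-\lambda/s_j^2).
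\]
Thus \eqref{annih} yields $EP'Q'=E$. With $H':=E^*Q'\geq0$ it follows that $H'P'=(EP'Q')^*=E^*$. Consequently
\begin{align}\label{common}
E^*z=H'x
\end{align}
holds on each of the subspaces $\{(x,Q'x)\}$ and $\{(P'z,z)\}$, and hence on their sum.

\underline{\em Step 4:} We join these two subspaces. They are the ranges of the two block columns of
\[
h(W)=\begin{bmatrix}e(PQ)&P\,o(QP)\\Q\,o(PQ)&e(QP)\end{bmatrix},\qquad W:=\begin{bmatrix}0&P\\Q&0\end{bmatrix},
\]
and $\|h(W)\|\leq\beta$.

Since $D+D^*\geq0$, the function $\mathcal R(x,z)=\inf_u\cD(x,z,u)$ is finite exactly on the subspace where $Cx-B^*z\in\ran(D+D^*)$. There it is a Hermitian quadratic form. It is nonnegative on both of our subspaces. Keeping only the mixed term, we find $G\in\K^{n\times n}$ with
\[
\mathcal R\bigl(h(W)(\xi,\eta)\bigr)\geq\re\langle G\eta,\xi\rangle\quad\text{for all }\xi,\eta\in\K^n.
\]
The polar decomposition provides a unitary $U\in\K^{n\times n}$ with $GU\geq0$. For $\theta\in[0,1]$, the inequality $\mathcal R\geq0$ and \eqref{common} then hold on the range of
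\[
\begin{bmatrix}X_\theta\\Z_\theta\end{bmatrix}:=h(W)\begin{bmatrix}(1-\theta)I\\\theta U\end{bmatrix}.
\]
So $Z_\theta X_\theta^{-1}$ solves (KYP) whenever $X_\theta$ is invertible.

The determinants of $X_\theta$ and $Z_\theta$ are polynomials in $\theta$ of degree at most $n$. By \eqref{dete}, both $|\det X_0|$ and $|\det Z_1|$ are at least $(44\beta)^{-n}$. Factor the first polynomial in the variable $\theta$ and the second in $1-\theta$, and apply \eqref{log} to all factors. This yields $\theta\in[0,1]$ with
\[
|\det X_\theta\,\det Z_\theta|\geq(484\beta)^{-2n}.
\]
As $\|X_\theta\|,\|Z_\theta\|\leq\beta$, both $Z_\theta X_\theta^{-1}$ and its inverse have norm at most $\beta^{2n}(484\beta)^{2n}=(22\beta)^{4n}$. Letting $\rho$ tend to $\rext(\Sigma)$ proves the estimate in (a). The equivalence follows from Proposition~\ref{prop:main}.
\end{proof}

Since $\nu(Q,P)\leq(\|Q\|+\|P\|)^2+2$, we obtain the following uniform statement. It covers singularly perturbed families, in which the rank of $E$ and the index may change.

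\begin{corollary}
A family of matrix systems of bounded order satisfies \emph{(pH)} with uniformly bounded $Q$ and $Q^{-1}$ if and only if it satisfies \emph{(cKYP)} with uniformly bounded $Q$ and $P$.
\end{corollary}

\section{When are the appended states needed?}\label{sec:needed}
The dependence on $n$ in Proposition~\ref{prop:remove} cannot be avoided. The idea is that a real function $f(z,w)$ which equals $z$ on the hyperbola $zw=1$ must vanish between $(-1,-1)$ and $(1,1)$. A sign obstruction of this type underlies the parity interlacing condition in strong stabilization \cite{YBL}. Its disappearance after doubling resembles Whitehead's lemma in $K$-theory.

Fix $0<\varepsilon<1$. For $N\geq1$ put $t_k=1+k\varepsilon/(4N)$, $k=1,\ldots,N$, and
\[
\Phi_z:=\di(t_1,\ldots,t_N,t_1,\ldots,t_N),\qquad
\Phi_w:=\di(t_1^{-1},\ldots,t_N^{-1},t_1,\ldots,t_N).
\]
Call a real invertible diagonal matrix of size $2N$ \emph{admissible} if its first $N$ diagonal entries are $t_1,\ldots,t_N$.

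\begin{lemma}\label{lem:mult}
There are $c_1>0$ and $\kappa\in(0,1)$, depending only on $\varepsilon$, such that for each $N$ some invertible $V\in\dR^{2N\times2N}$ has the following properties.
\begin{itemize}
\item[\rm (a)] $\|V\Phi_zV^{-1}+\zeta(V\Phi_wV^{-1})^\top\|\leq|1+\zeta|+3\varepsilon$ for $|\zeta|=1$.
\item[\rm (b)] $\cond(V\Phi V^{-1})\geq c_1\kappa^{-N}$ for every admissible $\Phi$.
\end{itemize}
\end{lemma}
\begin{proof}
\underline{\em Step 1:} We construct $V$ and prove (a). Let
\[
\Omega=\{(z,w)\in\dC^2\mid |z|<1+\varepsilon,\ |w-\bar z|<\varepsilon\}
\]
carry the normalized Lebesgue measure. Let $\mathcal A\subseteq L^2(\Omega)$ be the closed subspace of holomorphic functions. The $2N$ distinct points $(t_k,1/t_k)$ and $(t_k,t_k)$ lie in $\Omega$. For $v\in\dC^{2N}$ let $f_v\in\mathcal A$ be the function of least norm which takes the values $v$ at these points.

The map $f\mapsto\overline{f(\bar z,\bar w)}$ is an isometry of $\mathcal A$ and conjugates the values at real points. Hence $\|f_v\|=\|Vv\|$ for a real invertible matrix $V$. Moreover, if $v$ is real, then $f_v$ is real at all real points of $\Omega$.

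Identify $Vv$ with $f_v$. Then $V\Phi_zV^{-1}$ and $V\Phi_wV^{-1}$ are the compressions to $\{f_v\mid v\in\dC^{2N}\}$ of the multiplications by $z$ and $w$ on $L^2(\Omega)$. So the matrix in (a) is a compression of the multiplication by $z+\zeta\bar w$. On $\Omega$ we have
\[
|z+\zeta\bar w|\leq|z|\,|1+\zeta|+|\bar w-z|\leq|1+\zeta|+3\varepsilon.
\]

\underline{\em Step 2:} We recall a standard estimate. Let $K$ be a compact subset of a bounded domain $\Omega_0\subseteq\dC$. Then there are a compact $K'\subseteq\Omega_0$ and $\kappa<1$ such that
\begin{align}\label{zeros}
\max_K|\varphi|\leq\kappa^N\max_{K'}|\varphi|
\end{align}
for every holomorphic $\varphi$ on $\Omega_0$ with $N$ distinct zeros in $K$.

To see this, let $\pi$ be a holomorphic covering map from the unit disc onto $\Omega_0$. Choose $0<a<b<1$ with $K\subseteq\pi(\{|s|\leq a\})$ and put $K'=\pi(\{|s|\leq b\})$. Then $\varphi\circ\pi$ has $N$ zeros in $|s|\leq a$. Divide it by the corresponding Blaschke factors of the disc $|s|<b$ and use the maximum principle. On $|s|\leq a$ each factor has modulus at most $\kappa=2ab/(a^2+b^2)$.

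\underline{\em Step 3:} We prove (b). Let $F=V\Phi V^{-1}$ and $\chi=\cond F$. Since $t_1<2$ is an eigenvalue of $F$, we have $\|F\|\leq2\chi$. Let $f$ and $g$ be the least norm interpolants of the diagonals of $\Phi$ and $\Phi^{-1}$. The constant function $1$ has norm one, so $\|f\|\leq\|F\|$ and $\|g\|\leq\|F^{-1}\|$.

The set $\{t\mid(t,1/t)\in\Omega\}$ is an annulus which contains $\{-1\}\cup[1,1+\varepsilon/4]$. The set $\{t\mid(t,t)\in\Omega\}$ is a convex domain which contains $[-1,1+\varepsilon/4]$. On these two domains consider
\[
\varphi_1(t)=f(t,1/t)-t,\qquad \varphi_2(t)=f(t,t)g(t,t)-1.
\]
Both functions vanish at $t_1,\ldots,t_N$. Point evaluations on $\mathcal A$ are uniformly bounded on compact subsets of $\Omega$. Hence \eqref{zeros} gives $c_1>0$ and $\kappa<1$, depending only on $\varepsilon$, with
\[
|\varphi_1(\pm1)|\leq\chi\kappa^N/c_1,\qquad \max_{[-1,1]}|\varphi_2|\leq\chi\kappa^N/c_1.
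\]
Suppose that $\chi\kappa^N<c_1$. The first estimate gives $f(-1,-1)<0<f(1,1)$. The second shows that the real function $t\mapsto f(t,t)$ has no zero in $[-1,1]$. This is a contradiction.
\end{proof}

We now realize these matrices as the KYP solutions of undamped oscillators, which gives the third main result.

\begin{proposition}\label{prop:gap}
For every $\rho>1$ there are $c>0$ and $\gamma>1$ with the following property. For each positive multiple $n$ of $4$ there is a real matrix system $\Sigma_n$ of order $n$ with $m=1$, $E>0$, $A=-A^\top$ orthogonal and $D=0$ such that
\begin{itemize}
\item[\rm (a)] some extension of order $2n$ has distortion at most $\rho$;
\item[\rm (b)] every real or complex invertible solution of \emph{(KYP)} for $\Sigma_n$ satisfies $\cond Q\geq c\gamma^n$;
\item[\rm (c)] every extension of order $n+k$ has distortion at least $(c\gamma^n)^{1/(4k+2)}$.
\end{itemize}
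\end{proposition}
\begin{proof}
\underline{\em Step 1:} We define the system. Choose $\varepsilon\in(0,1)$ with $2+12\varepsilon+9\varepsilon^2<\rho^2+\rho^{-2}$. Put $N=n/4$ and take $V$ from Lemma~\ref{lem:mult}. Let $L=\di(1,2,\ldots,2N)$, and let $b\in\dR^{2N}$ consist of $N$ ones followed by $N$ zeros. For $\delta>0$ set
\[
E^0=\begin{bmatrix}L&0\\0&\delta^2L\end{bmatrix},\quad
A=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\quad
B^0=\begin{bmatrix}b\\0\end{bmatrix},\quad
C^0=[b^\top\Phi_z,\ 0].
\]
The matrix $S=\di(V,V^{-\top})$ satisfies $S^{-\top}AS^{-1}=A$. Define
\[
\Sigma_n:=(S^{-\top}E^0S^{-1},\ A,\ S^{-\top}B^0,\ C^0S^{-1},\ 0).
\]
The solutions of (KYP) and (cKYP) for $\Sigma_n$ arise from those for $\Sigma^0=(E^0,A,B^0,C^0,0)$ by $Q=SQ^0S^{-1}$ and $P=SP^0S^{-1}$.

\underline{\em Step 2:} We prove (a). For $Q^0=\di(\Phi_z,\Phi_z)$ and $P^0=\di(\Phi_w,\Phi_w)$, the matrix \eqref{kyp} and the first matrix in \eqref{ckyp} vanish, because $b^\top\Phi_z\Phi_w=b^\top$. The second inequality in \eqref{ckyp} holds since $\Phi_z,\Phi_w>0$ and $\Phi_z\Phi_w\geq I$.

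The matrix $Q+\zeta P^*$ is block diagonal. Its blocks are the matrix in Lemma~\ref{lem:mult}(a) and its transpose. Therefore
\begin{align}\label{nueps}
\nu(Q,P)\leq2+12\varepsilon+9\varepsilon^2,
\end{align}
and Proposition~\ref{prop:main} gives (a) for every $\delta>0$.

\underline{\em Step 3:} We determine the form of an arbitrary solution $Q^0$ of (KYP) for $\Sigma^0$. The pencil $(E^0,A)$ has $n$ distinct imaginary eigenvalues. The semidefinite form $A^*Q^0+(Q^0)^*A$ vanishes at each eigenvector, so it is zero. Evaluating it at two different eigenvectors shows that they are orthogonal for $E^0Q^0$. Hence the $2N$ oscillators decouple. Solving the two symmetry conditions for each oscillator gives
\[
Q^0=\begin{bmatrix}\Phi&-\delta^2\Psi\\\Psi&\Phi\end{bmatrix}
\]
with $\Phi$ real diagonal and $\Psi$ imaginary diagonal.

As $D=0$, inequality \eqref{kyp} forces $C^0=(B^0)^*Q^0$. So the first $N$ diagonal entries of $\Phi$ are $t_1,\ldots,t_N$, and those of $\Psi$ are zero. In particular $t_1$ is an eigenvalue of
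\[
Q=\begin{bmatrix}V\Phi V^{-1}&-\delta^2V\Psi V^\top\\V^{-\top}\Psi V^{-1}&V^{-\top}\Phi V^\top\end{bmatrix}.
\]

\underline{\em Step 4:} We prove (b) and (c). Suppose that along a sequence $\delta\to0$ there are invertible solutions with $\cond Q\leq\frac12c_1\kappa^{-N}$. They have the fixed eigenvalue $t_1$, so they and their inverses are bounded. Their lower left blocks show that $\Psi$ stays bounded. A subsequence therefore converges to an invertible block lower triangular matrix with condition number at most $\frac12c_1\kappa^{-N}$.

The upper left block of the limit is $V\Phi V^{-1}$ with $\Phi$ admissible, and its condition number is no larger. This contradicts Lemma~\ref{lem:mult}(b). Thus (b) holds for small $\delta$, with $c=c_1/2$ and $\gamma=\kappa^{-1/4}$. It implies $r(\Sigma_n)^2\geq c\gamma^n$, and (c) follows from Proposition~\ref{prop:remove}(b).
\end{proof}

By (c), bounded distortion requires a number of appended states proportional to $n$. So the number $n$ in Proposition~\ref{prop:main} is optimal up to a constant factor.

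\begin{remark}
The exponential gap between $r$ and $\rext$ persists for minimal systems. Replace $A$ by $A-\eta E$ and $D$ by $\eta>0$. The pair from Step~2 then satisfies \eqref{kyp} and the first inequality in \eqref{ckyp} strictly. It remains a solution after a sufficiently small perturbation of $B$ and $C$. As the eigenvalues are distinct, this perturbation can be chosen to make the system controllable and observable. By compactness, $r$ is lower semicontinuous on matrix systems of fixed size. Hence the distortion stays above $\frac12(c\gamma^n)^{1/2}$ if $\eta$ and the perturbation are small.
\end{remark}

On Hilbert spaces the gap becomes infinite.

\begin{corollary}\label{cor:hilbert}
For every $\rho>1$ there is a regular system on $\cX=\cZ=\ell^2$ with $\cU=\K$, $E\geq0$ compact and injective, and $A=-A^*$ unitary, such that $\rext(\Sigma)\leq\rho$ but no solution of \emph{(KYP)} is bounded below. In particular, \emph{(cKYP)} holds and \emph{(pH)} fails.
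\end{corollary}
\begin{proof}
In $\Sigma_n$ we may multiply $E$ by one positive number, and $B$ and $C$ by another, without changing the solutions of (KYP) and (cKYP). We can thus assume that $E$, $B$ and $C$ have norm at most $2^{-n}$, and that the pencils for different $n$ have no common eigenvalue. Let $\Sigma$ be the orthogonal sum of these systems, with a common input and with the outputs added. It is regular, since $\|E\|<1$ and $A$ is unitary. The orthogonal sum of the pairs from Step~2 solves (cKYP) and satisfies \eqref{nueps}. Hence $\rext(\Sigma)\leq\rho$.

Let $Q$ solve (KYP). The eigenvectors of the pencil span a dense subspace, so the argument of Step~3 shows that $EQ$ is block diagonal. Then so is $Q$, and its blocks solve (KYP) for the systems $\Sigma_n$. If $Q$ were bounded below, these blocks would have bounded condition numbers, contrary to Proposition~\ref{prop:gap}(b).
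\end{proof}

Admitting noninvertible $Q$ in (pH), as in \cite{CGH}, does not help here. Since $A$ is unitary, any factorization $A=(J-R)Q$ with bounded $J$ and $R$ forces $Q$ to be bounded below.

\section{Conclusion}
For bounded coefficients, the coupled KYP inequalities describe exactly the descriptor systems which are port-Hamiltonian with invertible $Q$ after a decoupled block is appended. The least distortion of such extensions is determined by a convex program. For square matrices the block can be removed, with a bound depending only on this distortion and on the order. For $E=I$ the removal costs nothing. For general $E$ it can cost an exponential factor, and on Hilbert spaces it can be impossible.

One quantitative question remains open. For fixed $\rho>1$, the largest value of $\log r(\Sigma)$ among matrix systems of order $n$ with $\rext(\Sigma)\leq\rho$ grows linearly in $n$, along multiples of $4$, if $E$ is invertible. For singular $E$ we have only an upper bound of order $n^2$.

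\begin{thebibliography}{99}
\bibitem{AKP} D.~Z. Arov, M.~A. Kaashoek and D.~R. Pik. The Kalman-Yakubovich-Popov inequality for discrete time systems of infinite dimension. \emph{J. Operator Theory} 55 (2006), 393--438.
\bibitem{BGH} J.~A. Ball, G.~J. Groenewald and S. ter Horst. Standard versus strict bounded real lemma with infinite-dimensional state space.~I. \emph{J. Operator Theory} 80 (2018), 225--253.
\bibitem{BMV} C. Beattie, V. Mehrmann and P. Van Dooren. Robust port-Hamiltonian representations of passive systems. arXiv:1801.05018, 2018.
\bibitem{BMX} C. Beattie, V. Mehrmann and H. Xu. Port-Hamiltonian realizations of nonminimal linear time invariant systems. arXiv:2201.05355, 2022.
\bibitem{BPV} P. Benner, A. Prajapati and P. Van Dooren. Robust forms for passive descriptor systems. arXiv:2609.39465, 2026.
\bibitem{CGH} K. Cherifi, H. Gernandt and D. Hinsen. The difference between port-Hamiltonian, passive and positive real descriptor systems. arXiv:2204.04990, 2022.
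\bibitem{CM} D. Chu and V. Mehrmann. Port-Hamiltonian realizations of positive real descriptor systems. arXiv:2408.14115, 2024.
\bibitem{FR} A. Fischer and T. Reis. Descriptor representations of geometric port-Hamiltonian systems on Hilbert spaces. arXiv:2611.06080, 2026.
\bibitem{Fos} R.~M. Foster. A reactance theorem. \emph{Bell System Tech. J.} 3 (1924), 259--267.
\bibitem{GA} P. Gahinet and P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. \emph{Internat. J. Robust Nonlinear Control} 4 (1994), 421--448.
\bibitem{GS} N. Gillis and P. Sharma. Finding the nearest positive-real system. \emph{SIAM J. Numer. Anal.} 56 (2018), 1022--1047.
\bibitem{Hug} T.~H. Hughes. A theory of passive linear systems with no assumptions. \emph{Automatica} 86 (2017), 87--97.
\bibitem{MKOS} I. Masubuchi, Y. Kamitane, A. Ohara and N. Suda. $H_\infty$ control for descriptor systems: a matrix inequalities approach. \emph{Automatica} 33 (1997), 669--673.
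\bibitem{MP} S. McCullough and J.~E. Pascoe. Geometric dilations and operator annuli. \emph{J. Funct. Anal.} 285 (2023).
\bibitem{MR} V. Mehrmann and T. Reis. Dissipative Hamiltonian representations of linear evolution equations. arXiv:2611.05063, 2026.
\bibitem{Ros} M. Rosenblum. Vectorial Toeplitz operators and the Fej\'er--Riesz theorem. \emph{J. Math. Anal. Appl.} 23 (1968), 139--147.
\bibitem{SGC} C. Scherer, P. Gahinet and M. Chilali. Multiobjective output-feedback control via LMI optimization. \emph{IEEE Trans. Automat. Control} 42 (1997), 896--911.
\bibitem{YBL} D.~C. Youla, J.~J. Bongiorno and C.~N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. \emph{Automatica} 10 (1974), 159--173.
\end{thebibliography}

\end{document}
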